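\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\Hh}{\mathrm H}
\title{Spectral-Domain Information Geometry without a Noise Floor:\\
A Szeg\H{o} Theorem for Band-Limited Multichannel Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the large-window geometry of multichannel stationary covariance models with singular spectral densities. The models consist of finitely many band-limited sources, possibly correlated, which reach an array through arbitrary multipath delays. The classical formulas of Szeg\H{o}, Whittle and Pinsker fail for such models. We prove a limit theorem for the generalized eigenvalues of their block Toeplitz covariance matrices. At each frequency, the limit involves the compressions of the spectra to a nested family of subspaces. These subspaces depend on all the bands at once, and they are obtained from a Green function whose values are filtrations of a vector space.

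The theorem gives the Fisher information rate, the mutual information rate and the limit of the normalized affine-invariant Riemannian distance. For two spectra with different ranges, we show that the squared distance is asymptotic to a positive multiple of the cube of the window length. Closed-form examples cover channels with different bands, arrays with more sources than sensors, and fractional delays. They also show that the asymptotic agreement between the affine-invariant and Fisher--Rao distances can fail with only two channels.
\end{abstract}

\section{Introduction}

A wide-sense stationary (WSS) process is observed through windows of finite length $N$, each of which yields a Toeplitz covariance matrix. Yang, Li and Yu \cite{YLY} ask whether the geometry of these matrices, measured by the Fisher information or by the affine-invariant Riemannian metric (AIRM), reflects a geometry of the process itself. They formulate the covariance structure for general spectral measures, and they answer the question for continuous scalar spectra bounded away from zero. In that case both constructions lead to the $L^2$ geometry of log-spectra.

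Positivity of the spectrum is a standing assumption in this subject. It underlies Whittle's formula \cite{Whittle}, its compound Gaussian extension \cite{DAF}, and the Riemannian geometry of multivariate spectra \cite{JNG}. The Szeg\H{o} theorem for block Toeplitz pencils likewise requires a reference symbol that is invertible almost everywhere \cite{Serra}. The basic signal model of array processing does not have this property. Each source occupies its own band and has its own steering vector, so the rank and the range of the spectral density change with frequency. The covariance matrices are typically still invertible, but they have exponentially small eigenvalues. This leads to the question studied here: what geometry do long windows reveal when there is no noise floor?

For one channel, the answer can be read from the theory of orthogonal polynomials. The results of Totik \cite{Totik} and Simon \cite{Simon} imply that Lebesgue measure must be replaced by the equilibrium measure of the band. The capacity of the band governs the decay of the prediction error \cite{Rosenblatt,BGT}. The regularity theory of matrix measures in \cite{DPS} also refers to the scalar Green function of a single set. When several sources share several channels, however, the linear dependences among the steering vectors couple the bands, and the problem does not split into one problem per channel.

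The first part of this paper constructs the potential theory needed for this situation. To each linear combination of the channels we attach a subharmonic function that describes its exponential growth at complex frequencies. At each point, these functions define a filtration. The main tool is that subharmonicity is preserved by tensor products of filtrations. It gives a comparison principle and a canonical Green function.

The second part derives the limit theorem. The boundary slopes of the Green function define subspaces $F(\omega,t)$ of the signal space at frequency $\omega$, decreasing in $t>0$. For two spectra with the same source configuration, we prove that
\[
\frac1N\tr f\big(R_N(S_1)^{-1}R_N(S_2)\big)\longrightarrow
\frac1{2\pi}\int_{-\pi}^{\pi}\int_0^\infty
\tr f\big(S_{1,F}^{-1}S_{2,F}\big)\,dt\,d\omega ,
\]
where $S_{i,F}$ is the compression of $S_i(\omega)$ to $F(\omega,t)$. The variable $t$ is the distance in time from the center of the window, in units of $N/2$. Classically, $F$ is the whole space for $t<1$ and is zero for $t>1$. Without a noise floor, some signal components can be extrapolated beyond the window, and different components can be extrapolated by different amounts.

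The contributions are the following:
\begin{itemize}
\item We prove a Szeg\H{o} theorem for block Toeplitz pencils with symbols of varying rank (Theorem~\ref{thm:main}). The source spectra need only be integrable and positive definite almost everywhere on their bands.
\item We obtain the corresponding Fisher information rate, AIRM limit and mutual information rate, and we evaluate them in closed form for two families of configurations.
\item We determine the exponential decay rate of the determinant of the multichannel prediction error. We also show that $N^{-3}d_{\mathrm{AIRM}}^2$ converges for any two configurations, with a positive limit exactly when the ranges of the spectra differ (Theorem~\ref{thm:cubic}).
\end{itemize}

Section~2 introduces the model, and Section~3 constructs the Green function. Section~4 proves the limit theorem. Section~5 treats models with different ranges. Section~6 gives the examples, and Section~7 concludes.

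\section{Covariance Geometry and Band-Limited WSS Processes}

Consider a zero-mean proper complex Gaussian WSS process with $d$ channels and an integrable $d\times d$ spectral density $S$. With $j=\sqrt{-1}$, its covariance matrix on a window of length $N$ is
\[
R_N(S)=\Big[\frac1{2\pi}\int_{-\pi}^{\pi}S(\omega)e^{j(l-n)\omega}\,d\omega\Big]_{n,l=0}^{N-1}.
\]
The Fisher information and the AIRM distance are
\begin{align*}
g_{N,S}(H_1,H_2)&=\tr\big(R_N(S)^{-1}R_N(H_1)R_N(S)^{-1}R_N(H_2)\big),\\
d_{\mathrm{AIRM}}^2\big(R_N(S_1),R_N(S_2)\big)&=\tr\log^2\big(R_N(S_1)^{-1}R_N(S_2)\big).
\end{align*}
Put $L=\lfloor N/2\rfloor$, and let $\cP_N$ be the space of $\C^d$-valued trigonometric polynomials with frequencies $-L\le n<N-L$. Then $R_N(S)$ is the Gram matrix on $\cP_N$ of
\[
\|p\|_S^2=\frac1{2\pi}\int_{-\pi}^\pi p^\Hh Sp\,d\omega .
\]
Complex frequencies are written $\zeta=\omega+jy$, and $z=e^{j\zeta}$. The letters $C,c$ denote positive constants independent of $N$.

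\subsection{Band-Limited Multichannel Model}

Let $\cA$ be the ring of finite sums $\sum_l c_le^{j\tau_l\zeta}$ with $c_l\in\C$ and $\tau_l\in\R$, and let $\K$ be its field of fractions. Denote by $V$ the space of rows of length $d$ over $\K$, and by $V^*$ the dual space of columns.

A \emph{source configuration} consists of nonzero rows $a_1,\dots,a_m$ over $\cA$ and compact intervals $I_1,\dots,I_m\subset[-\pi,\pi]$ of positive length. Source $k$ has band $I_k$ and steering vector $a_k(\omega)^\Hh$, whose exponents represent propagation delays. Bands may overlap and rows may be repeated. Let $A$ be the matrix with rows $a_k$. The associated class $\cS$ consists of the densities
\begin{equation}\label{eq:model}
S(\omega)=A(\omega)^\Hh\Sigma(\omega)A(\omega).
\end{equation}
Here $\Sigma$ is integrable and Hermitian, its $k$th row and column vanish outside $I_k$, and its block indexed by $\{k:\omega\in I_k\}$ is positive definite almost everywhere. Constant rows already give every integrable density whose range is piecewise constant.

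We assume throughout that
\begin{equation}\label{eq:span}
\text{the translates } a_k(\cdot+2\pi n),\quad 1\le k\le m,\ n\in\mathbb Z,\quad\text{span } V.
\end{equation}
This condition is necessary for the geometry to be defined. If it fails, the annihilator of the translates is nonzero and translation invariant. Its reduced echelon basis then has $2\pi$-periodic entries in $\K$, and such entries are rational functions of $z$. Clearing denominators gives a trigonometric polynomial $p\neq0$ with $Ap=0$, so $R_N(S)$ is singular for large $N$.

The endpoints of the bands divide $(-\pi,\pi)$ into open intervals, which we call \emph{cells}. For a cell $J$, put
\[
V_J=\operatorname{span}_{\K}\{a_k:J\subset I_k\}.
\]

\subsection{Growth Estimates for Finite Windows}

Write $\|p\|_*=\max_k\sup_{I_k}|a_kp|$. We use Tur\'an's inequality \cite{Nazarov}: if $q\in\cA$ has $n$ terms and $I\subset I'$ are real intervals, then
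\[
\sup_{I'}|q|\le(C|I'|/|I|)^{n-1}\sup_I|q| .
\]

\begin{lemma}\label{lem:growth}
\begin{enumerate}
\item[(i)] For $p\in\cP_{N+2}$, we have $|p(\zeta)|\le e^{CN+(N/2+2)|y|}\|p\|_*$.
\item[(ii)] Fix a compact interval $I$, a complex neighborhood $\Omega$ of $I$, a function $w>0$ a.e.\ on $I$, and $C,\varepsilon>0$. There is a complex neighborhood of $I$ on which, for all large $N$, the bound $|q|\le e^{\varepsilon N}$ holds for every holomorphic $q$ satisfying $|q|\le e^{CN}$ on $\Omega$ and $\int_I|q|^2w\le1$.
\item[(iii)] For $S\in\cS$, we have $\|p\|_S=e^{o(N)}\|p\|_*$ uniformly on $\cP_{N+2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Each $a_kp$ has $O(N)$ terms, so it is bounded by $e^{CN}\|p\|_*$ on any fixed real interval. Since $p$ is periodic, the same holds for $a_k(\cdot+2\pi n)p$ with $n$ fixed. Choose a basis of translates by \eqref{eq:span}, and a compact interval on which its determinant has no zero. Cramer's rule bounds $p$ on that interval, and Tur\'an's inequality extends the bound to a full period. Estimating the Fourier coefficients gives (i).

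(ii) We may take $\Omega$ to be an ellipse. Choose a contour around $I$ from which the harmonic measure of $\partial\Omega$ in $\Omega\setminus I$ is below $\varepsilon/(2C)$. The set $\{\omega\in I:|q|>N\}$ has $w$-measure at most $N^{-2}$. Its length therefore tends to zero uniformly in $q$, and so does its harmonic measure from the contour. Thus $\log|q|\le\varepsilon N/2+o(N)$ on the contour, and hence inside it.

(iii) Clearly $\|p\|_S\le C\|p\|_*$. Suppose that $\|p\|_*=1$ and $\|p\|_S\le e^{-cN}$ for some $p\in\cP_{N+2}$ and arbitrarily large $N$. Apply (i) and (ii) to $e^{cN}a_kp$, with $2\pi w$ equal to the least eigenvalue of the active block of $\Sigma$. This contradicts $\|p\|_*=1$.
\end{proof}

In particular, every $R_N(S)$ is positive definite, with eigenvalues in $[e^{-CN},e^{CN}]$.

\section{Potential Theory of Source Configurations}

The goal of this section is to construct the subspaces $F(\omega,t)$. We use the following standard facts \cite{Ransford}. An inequality between subharmonic functions that holds almost everywhere holds everywhere. If a sequence of subharmonic functions is locally uniformly bounded above, then the upper regularization of its $\limsup$ is subharmonic, or identically $-\infty$, and equals the $\limsup$ almost everywhere. Any continuous upper bound for the $\limsup$ then holds locally uniformly up to $o(1)$ (Hartogs' lemma).

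\subsection{Subharmonic Families of Filtrations}

A \emph{filtration} on a finite-dimensional $\K$-space is a function $u$ that is real on nonzero vectors and satisfies
\[
u(0)=-\infty,\qquad u(f\xi)=u(\xi)\quad(0\ne f\in\K),\qquad
u(\xi+\xi')\le\max\{u(\xi),u(\xi')\}.
\]
Its sublevel sets form a flag of subspaces. A basis $(\xi_i)$ is \emph{adapted} if it is compatible with this flag, which means that $u(\sum f_i\xi_i)=\max_{f_i\ne0}u(\xi_i)$. Any two flags, and hence any two filtrations, have a common adapted basis. Filtrations are the logarithms of ultrametric norms over a trivially valued field; see \cite{BE}.

The dual filtration, the tensor product and the distance are defined by
\begin{gather*}
u^*(x)=\max_{\xi x\ne0}\big(-u(\xi)\big),\qquad
(u\otimes v)(T)=\min_{T=\sum\xi_i\otimes x_i}\ \max_i\big(u(\xi_i)+v(x_i)\big),\\
\dist(u,u')=\max_{\xi\ne0}|u(\xi)-u'(\xi)| .
\end{gather*}
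The dual of an adapted basis is adapted, with opposite values. Products of adapted bases are adapted, and their values add. We write $\tr u$ for the sum of the values on an adapted basis. In dimension $r$, it is the value of $u^{\otimes r}$ on a nonzero antisymmetric tensor.

Let $\iota=\sum\xi_i\otimes x_i$ be the identity tensor, where $(\xi_i)$ and $(x_i)$ are dual bases. Let $W$ be a subspace with annihilator $W^\perp$. Common adapted bases show that duality preserves distance and that
\begin{gather}
(u\otimes v)(\iota)=\max_{\xi\ne0}\big(u(\xi)-v^*(\xi)\big),\label{eq:iota}\\
(u|_W)^*(x+W^\perp)=\min_{x'\in W^\perp}u^*(x+x'),\qquad
\tr u=\tr(u|_W)-\tr(u^*|_{W^\perp}).\label{eq:sub}
\end{gather}

A family of filtrations $u(\zeta,\cdot)$ is called \emph{subharmonic} if the functions $u(\cdot,\xi)$, $\xi\ne0$, are subharmonic and locally uniformly bounded.

We will repeatedly use that a family which is continuous for $\dist$ has only countably many flags. Indeed, a sublevel subspace at one point remains a sublevel subspace at all nearby points, and so it occurs at a point of a fixed countable dense set.

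\begin{lemma}[Tensor products]\label{lem:tensor}
If $u$ and $v$ are subharmonic families, so is $u\otimes v$. In particular, $\tr u$ is subharmonic.
\end{lemma}

Families of this kind arise in value distribution theory \cite{Eremenko}. In dimension two, the assertion about $\tr u$ is essentially due to Eremenko and Sodin; see \cite{EFS}, where fine potential theory is used. The proof below uses sup-convolution, a device from the theory of viscosity solutions \cite{CIL}.

\begin{proof}
Fix $T\ne0$ and put $w=(u\otimes v)(T)$.

\textit{Step 1: Regularization.}
The assertion is local. On a disc, define
\[
u^\varepsilon(\zeta,\xi)=\sup_{\zeta'}\big(u(\zeta',\xi)-|\zeta-\zeta'|^2/\varepsilon\big),
\]
where $\zeta'$ ranges over a larger closed disc. This is a family of filtrations. It is Lipschitz in $\zeta$ uniformly in $\xi$, and $u^\varepsilon+|\zeta|^2/\varepsilon$ is convex. For small $\varepsilon$, only points $\zeta'$ close to $\zeta$ contribute. Hence $u^\varepsilon$ is a continuous supremum of translates of $u$ minus constants, and it is subharmonic.

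Upper semicontinuity gives $u^\varepsilon\downarrow u$ as $\varepsilon\downarrow0$. Define $v^\varepsilon$ in the same way. Since the tensor product is an infimum over finite representations, $(u^\varepsilon\otimes v^\varepsilon)(T)\downarrow w$. We may therefore replace $u,v$ by $u^\varepsilon,v^\varepsilon$.

\textit{Step 2: Semiconvexity.}
Given two points $\zeta_\pm$, choose a basis $(\xi_i)$ adapted to both $u(\zeta_\pm)$ and a basis $(x_l)$ adapted to both $v(\zeta_\pm)$. Write $T=\sum T_{il}\,\xi_i\otimes x_l$, and put
\[
\widehat w=\max_{T_{il}\ne0}\big(u(\cdot,\xi_i)+v(\cdot,x_l)\big).
\]
Then $w\le\widehat w$, with equality at $\zeta_\pm$, and $\widehat w+2|\zeta|^2/\varepsilon$ is convex. It follows that $w+2|\zeta|^2/\varepsilon$ is convex. Thus $\Delta w$ is a measure with nonnegative singular part. By Alexandrov's theorem, its density is the pointwise Laplacian of $w$, which exists almost everywhere.

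\textit{Step 3: The pointwise Laplacian.}
Only countably many flags occur. The disc is therefore covered by countably many closed sets of the form $\{w=u(\cdot,\xi)+v(\cdot,x)\}$. At a density point of such a set where both sides have second-order expansions, the expansions agree. The right side is subharmonic, so the pointwise Laplacian of $w$ is nonnegative almost everywhere. Hence $\Delta w\ge0$.
\end{proof}

\subsection{The Filtered Green Function}

Assign a real \emph{level} $s_k$ to each source. Nonzero levels will be needed only in Section~5. A family is called \emph{periodic} if $u(\zeta+2\pi,\xi)=u(\zeta,\xi(\cdot+2\pi))$.

A periodic subharmonic family $u$ on $V$, defined for $\zeta\in\C$, is \emph{admissible} if
\[
u\le|y|+C,\qquad u(\omega,a_k)\le s_k\quad\text{for }\omega\in I_k,\ 1\le k\le m .
\]
For a cell $J$ and $x\in V^*$, let
\[
\sigma_J(x)=\max\{-s_k:\ J\subset I_k,\ a_kx\ne0\},\qquad\max\emptyset=-\infty .
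\]
A periodic subharmonic family $v$ on $V^*$, defined for $\zeta\notin\R$, is \emph{dual-admissible} if $v\le-|y|+C$ and, for each cell $J$, the family $\max(v,\sigma_J)$ extends to a subharmonic family across $J$.

\begin{lemma}[Comparison principle]\label{lem:compare}
If $u$ is admissible and $v$ is dual-admissible, then $u\le v^*$ on $\C\setminus\R$.
\end{lemma}

\begin{proof}
For $0<\delta<1$, the family $u_\delta=(1-\delta)u+\delta\min_ks_k$ is admissible. The function $w=(u_\delta\otimes v)(\iota)$ is $2\pi$-periodic and satisfies $w\le C-\delta|y|$. By Lemma~\ref{lem:tensor}, it is subharmonic off $\R$. Expanding $\iota$ in a basis adapted to $u_\delta(\zeta)$ gives
\[
\big(u_\delta\otimes\max(v,\sigma_J)\big)(\iota)
=\max\Big\{w,\ \max_{k:\,J\subset I_k}\big(u_\delta(\cdot,a_k)-s_k\big)\Big\}.
\]
The left side extends subharmonically across $J$. For any $\varepsilon>0$, the inner maximum on the right is below $\varepsilon$ near $J$, by upper semicontinuity.

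Thus $\max(w,\varepsilon)$ extends subharmonically to the cylinder $\C/2\pi\mathbb Z$ with finitely many points removed. It is bounded, so these points are removable. It equals $\varepsilon$ for large $|y|$, so the maximum principle gives $w\le\varepsilon$. Let $\varepsilon,\delta\to0$ and use \eqref{eq:iota}.
\end{proof}

We next obtain a matching pair $u,v$ from the finite windows. For a $\C^d$-valued function $f$ on $[-\pi,\pi]$, and for $\zeta\notin\R$, put
\[
|f|_N^2=\sum_ke^{-Ns_k}\int_{I_k}|a_kf|^2,\qquad
c_\zeta(\omega')=\frac1{e^{j\omega'}-e^{j\zeta}} .
\]
Let $(p_i)$ be an orthonormal basis of $\cP_{N+2}$ for $|\cdot|_N$. Define Hermitian $d\times d$ matrices by
\[
K_N(\zeta)=\sum_ip_i(\zeta)p_i(\zeta)^\Hh,\qquad
x^\Hh\Gamma_N(\zeta)x=\min_{q\in\cP_N}|c_\zeta x-q|_N^2\quad(x\in\C^d).
\]
For a row $\xi$ and a column $x$ over $\cA$, put
\[
u_N(\zeta,\xi)=\frac1N\log\big(\xi K_N\xi^\Hh\big)(\zeta),\qquad
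v_N(\zeta,x)=\frac1N\log\big(x^\Hh\Gamma_Nx\big)(\zeta).
\]

\begin{proposition}[Filtered Green function]\label{prop:green}
There is a largest admissible family $G$. It is even in $y$, uniformly continuous for $\dist$, and at least $|y|+\min_ks_k$. Its dual $G^*$ is dual-admissible. For fixed vectors over $\cA$,
\[
u_N\le G+o(1),\qquad v_N\le G^*+o(1)
\]
locally uniformly on $\C\setminus\R$.
\end{proposition}

\begin{proof}
\textit{Step 1: The limiting families.}
Up to a positive factor, $u_N$ and $v_N$ are logarithms of norms of holomorphic functions with values in Hilbert spaces. They are therefore subharmonic, on $\C$ and on $\C\setminus\R$ respectively. Lemma~\ref{lem:growth}, constant test polynomials and truncation of the geometric series for $c_\zeta$ give
\begin{equation}\label{eq:crude}
e^{-CN}I\preceq K_N\preceq e^{CN+(N+4)|y|}I,\qquad
\Gamma_N\preceq C(y)\,e^{-N(|y|+\min_ks_k)}I,
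\end{equation}
where $C(y)$ is locally bounded for $y\ne0$.

Let $u$ and $v$ be the upper regularizations of $\limsup u_N$ and $\limsup v_N$. The triangle inequality gives the ultrametric inequality in the limit. Multiplying a vector by a nonzero element of $\cA$ changes the $\limsup$ only on a discrete set, so it does not change $u$ or $v$. Hence these functions extend to $V$ and $V^*$. They are periodic, and they satisfy the required upper bounds at infinity. Lemma~\ref{lem:growth}(ii), applied to $e^{-Ns_k/2}a_kp$ with $|p|_N\le1$, gives $u(\cdot,a_k)\le s_k$ on $I_k$. Thus $u$ is admissible.

\textit{Step 2: The reverse inequality.}
Fix $\zeta\notin\R$, and let $q$ attain the minimum that defines $v_N(\zeta,x)$. The polynomial
\[
p(\omega')=x(\zeta)-(e^{j\omega'}-z)\,q(\omega')
\]
belongs to $\cP_{N+2}$. It satisfies $p(\zeta)=x(\zeta)$ and $|p|_N\le(1+|z|)e^{Nv_N/2}$. Consequently,
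\[
|\xi(\zeta)x(\zeta)|\le(1+|z|)\,e^{N(u_N(\zeta,\xi)+v_N(\zeta,x))/2}.
\]
It follows that $u(\zeta,\xi)+v(\zeta,x)\ge0$ whenever $\xi x\ne0$ in $\K$. In particular, $v\ge-|y|-C$ on nonzero vectors. Hence $v$ is a subharmonic family, and $v^*\le u$.

\textit{Step 3: Continuation across a cell.}
The quantity $e^{Nv_N(\zeta,x)/2}$ is the distance in $\bigoplus_kL^2(I_k)$ from the vector with components
\[
e^{-Ns_k/2}\,a_k(\omega')\,x(\zeta)\,c_\zeta(\omega')
\]
to a subspace independent of $\zeta$. The $k$th component is holomorphic in $\zeta$ across $J$ if $J\cap I_k=\emptyset$. It is also holomorphic across $J$ if $a_kx=0$, since $x(\zeta)$ may then be replaced by $x(\zeta)-x(\omega')$.

Deleting the remaining components changes the distance by at most $C(\zeta)e^{N\sigma_J(x)/2}$. The regularized $\limsup$ formed after this deletion is thus a function $v^J$, subharmonic across $J$ or identically $-\infty$, with $\max(v^J,\sigma_J)=\max(v,\sigma_J)$ off $\R$. The filtration axioms and the local bounds for this extension hold almost everywhere, and hence everywhere. So $v$ is dual-admissible.

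\textit{Step 4: Maximality and continuity.}
By Lemma~\ref{lem:compare} and Step~2, every admissible $u'$ satisfies $u'\le v^*\le u$ off $\R$. Hence $G=u$ is the largest admissible family, and $v=G^*$ off $\R$. The families $|y|+\min_ks_k$ and $G(\bar\zeta,\cdot)$ are admissible, which gives the lower bound and the symmetry.

Let $\eta(r)$ be the supremum of $(G(\zeta,a_k)-s_k)_+$ over all $k$ and all $\zeta$ within distance $r$ of $I_k$. Upper semicontinuity and compactness give $\eta(r)\to0$ as $r\to0$. For $h\in\C$, the family $G(\zeta+h,\cdot)-\eta(|h|)$ is admissible. Therefore
\begin{equation}\label{eq:modulus}
\dist\big(G(\zeta+h),G(\zeta)\big)\le\eta(|h|).
\end{equation}
The last assertion now follows from Hartogs' lemma.
\end{proof}

Put $D=\tr G=-\tr G^*$. This function is continuous and $2\pi$-periodic, and $D=d|y|+O(1)$. By Lemma~\ref{lem:tensor}, it is subharmonic on $\C$ and harmonic off $\R$.

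\subsection{Boundary Slopes and Effective Windows}

From here to the end of Section~4, all levels are zero. Write $G_J$ for the restriction of $G$ to $V_J$. On nonzero vectors, $G_J$ vanishes along $J$. Harmonic majorization in half-discs gives
\begin{equation}\label{eq:linear}
|y|\le G_J\le C|y|
\end{equation}
near each compact subset of $J$.

\begin{proposition}[Boundary slopes]\label{prop:slope}
On each cell $J$, the limit
\[
\rho(\omega,\cdot)=\lim_{y\to0}\frac{G_J(\omega+jy,\cdot)}{|y|}
\]
exists locally uniformly for $\dist$. It is a continuous family of filtrations on $V_J$, with values at least one. Moreover:
\begin{enumerate}
\item[(i)] $G(\omega,\xi)>0$ for $\omega\in J$ and $\xi\notin V_J$;
\item[(ii)] $G^*(\omega+jy,x)/|y|\to\rho^*(\omega,x+V_J^\perp)$ locally uniformly on $J$, for $x\notin V_J^\perp$;
\item[(iii)] $\frac1{2\pi}\int_{-\pi}^\pi\tr\rho(\omega)\,d\omega\ge d$.
\end{enumerate}
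\end{proposition}

\begin{proof}
\textit{Step 1: Separation of the active subspace.}
For $0\ne x\in V_J^\perp$ we have $\sigma_J(x)=-\infty$, so $G^*(\cdot,x)$ is subharmonic across $J$. Since $G^*\le-|y|$, the strong maximum principle makes this function negative on $J$. If $\xi\notin V_J$, choose such an $x$ with $\xi x\ne0$. Then $G(\omega,\xi)\ge-G^*(\omega,x)>0$, which proves (i).

We now work near a compact subinterval of $J$. There $G^*\le-c$ on $V_J^\perp$, while \eqref{eq:linear} gives $G_J^*\ge-C|y|>-c$ on nonzero classes. By \eqref{eq:sub} and the ultrametric inequality,
\begin{equation}\label{eq:lift}
G_J^*(\zeta,x+V_J^\perp)=G^*(\zeta,x)\qquad(x\notin V_J^\perp).
\end{equation}
Hence both $G_J$ and $G_J^*$ are subharmonic families in this neighborhood, off $\R$.

\textit{Step 2: Existence of the slope.}
If two families and their duals are subharmonic, then their distance is subharmonic, by \eqref{eq:iota} and Lemma~\ref{lem:tensor}. For small real $h$, apply this to $G_J(\zeta+h)$ and $G_J(\zeta)$. Their distance vanishes on the real axis, and it is at most $\eta(|h|)$ by \eqref{eq:modulus}. In a smaller neighborhood, harmonic majorization gives
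\[
\dist\big(G_J(\zeta+h),G_J(\zeta)\big)\le C\eta(|h|)\,|y| .
\]
Fix $\omega_0$ and small $\delta,y_0>0$, and put $\rho_0=G_J(\omega_0+jy_0)/y_0$. The function $\dist(G_J(\zeta),y\rho_0)$ is subharmonic on the rectangle $|\omega-\omega_0|<\delta$, $0<y<y_0$. It is at most $Cy$ throughout, and at most $C\eta(\delta)y_0$ on the top side. It is therefore bounded by the harmonic function
\[
Cy\Big[\eta(\delta)+\frac{(\omega-\omega_0)^2+(y_0^2-y^2)/3}{\delta^2}\Big].
\]
At $\omega=\omega_0$ we obtain
\[
\dist\big(G_J(\omega_0+jy)/y,\ \rho_0\big)\le C\big(\eta(\delta)+y_0^2/\delta^2\big),\qquad 0<y<y_0 .
\]
The choice $\delta=\sqrt{y_0}$ proves locally uniform convergence. Assertion (ii) follows from \eqref{eq:lift}.

\textit{Step 3: Total mass.}
On the cylinder, the measure $\Delta D$ has mass $4\pi d$, because $D=d|y|+O(1)$. It is supported on $y=0$, and it has no atoms because $D$ is locally bounded. Near $J$, formula \eqref{eq:sub} gives
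\[
D=\tr G_J-\tr(G^*|_{V_J^\perp}).
\]
The last trace is subharmonic across $J$ by Lemma~\ref{lem:tensor}. The function $\tr G_J$ is even in $y$, vanishes on $J$, and is harmonic on each side of $J$ by Step~1. By Schwarz reflection, its Laplacian is $2\tr\rho\,d\omega$. Thus $\Delta D\le2\tr\rho\,d\omega$ on each cell, and (iii) follows.
\end{proof}

For $\omega\in J$ and $t>0$, let $W(\omega,t)=\{\xi\in V_J:\rho(\omega,\xi)\le t\}$, and define
\begin{equation}\label{eq:F}
\boxed{F(\omega,t)=\big\{x\in\ran S(\omega):\ \xi(\omega)x=0\ \text{ for all }\xi\in W(\omega,t)\cap\cA^d\big\}.}
\end{equation}
Almost everywhere, $\ran S(\omega)$ is the span of the active steering vectors. Hence $F$ depends only on the source configuration.

Only countably many subspaces $W(\omega,t)$ occur. Fix bases over $\cA$ for these subspaces and their annihilators, and discard the countably many $\omega$ at which one of the bases becomes dependent. For almost every $\omega$ and all $t$, each vector of $F(\omega,t)$ is then the value at $\omega$ of a column over $\cA$ in $W(\omega,t)^\perp$. Also $\dim F=\dim V_J-\dim W$, so that
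\begin{equation}\label{eq:dimF}
\int_0^\infty\dim F(\omega,t)\,dt=\tr\rho(\omega).
\end{equation}
The family $F$ is measurable, since $W$ is locally constant wherever $t$ is not a value of $\rho(\omega,\cdot)$.

\section{Spectral-Domain Information Geometry}

Fix $S\in\cS$. Let $P_N$ be the orthogonal projection of $L^2(\mathbb T,d\omega/2\pi;\C^d)$ onto $S^{1/2}\cP_N$, where $\mathbb T=\R/2\pi\mathbb Z$. We first exhibit wave packets that lie almost in the range of $P_N$. We then show that they account for its entire dimension. The idea of combining a one-sided local estimate with a count of total mass is taken from Simon's treatment of scalar Christoffel functions \cite{Simon}.

\subsection{Extrapolation Beyond the Observation Window}

For $\omega_0\in(-\pi,\pi)$ and $t\in\R$, put
\[
\phi(\zeta)=Z_N\exp\big(jn\zeta-N(\zeta-\omega_0)^2\big),\qquad n=\lfloor Nt/2\rfloor .
\]
We regard its restriction to $[\omega_0-\pi,\omega_0+\pi)$ as a function on $\mathbb T$, and choose $Z_N=O(N^{1/4})$ so that this function has norm one.

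\begin{lemma}\label{lem:packet}
For almost every $(\omega_0,t)$ and every $e\in S(\omega_0)^{1/2}F(\omega_0,|t|)$,
\[
\|(I-P_N)\phi e\|\longrightarrow0 .
\]
\end{lemma}

\begin{proof}
Let $\omega_0\in J$ be an $L^2$ Lebesgue point of $S^{1/2}$ outside the exceptional sets above. Write $e=S(\omega_0)^{1/2}x(\omega_0)$, where $x\in W(\omega_0,|t|)^\perp$ is a column over $\cA$. We may assume $e\ne0$, so that $x\notin V_J^\perp$. Every $\xi\in V_J$ with $\xi x\ne0$ has $\rho(\omega_0,\xi)>|t|$. By Proposition~\ref{prop:slope}(ii), there are $t'>|t|$ and $\delta>0$ such that
\[
G^*(\zeta,x)\le-t'|y|\qquad\text{for }|\omega-\omega_0|\le\delta,\ |y|\le\delta .
\]
Choose $0<b\le\delta$ with $|t|b/2+b^2<\min\{t'b/2,\delta^2\}$. The residue theorem gives
\[
\psi(\omega'):=\sum_{l\in\mathbb Z}(\phi x)(\omega'+2\pi l)
=\frac1{2\pi}\Big(\int_{\R+jb}-\int_{\R-jb}\Big)\phi(\zeta)\,e^{j\zeta}\,x(\zeta)\,c_\zeta(\omega')\,d\zeta .
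\]
Consequently,
\[
\min_{q\in\cP_N}|\psi-q|_N\le CZ_N\sum_\pm\int_\R
\exp\Big(N\Big[\frac{|t|b}2+b^2-(\omega-\omega_0)^2+\frac{v_N(\omega\pm jb,x)}2\Big]\Big)d\omega .
\]
For $|\omega-\omega_0|\le\delta$, Proposition~\ref{prop:green} gives $v_N\le-t'b+o(1)$. Elsewhere, $e^{Nv_N}$ is bounded by \eqref{eq:crude}, since $x$ is bounded on horizontal lines. The minimizer $q$ therefore satisfies $|\psi-q|_N\le e^{-cN}$ for large $N$.

Both $\psi$ and $q$ are entire and bounded by $e^{CN}$ near $[-\pi,\pi]$; for $q$ this follows from Lemma~\ref{lem:growth}(i) and (iii). Part (ii) of that lemma gives $\|\psi-q\|_*\to0$, and hence $\|S^{1/2}(\psi-q)\|\to0$.

Finally, $\psi-\phi x$ is uniformly exponentially small on $[\omega_0-\pi,\omega_0+\pi]$, and $|\phi|^2$ is a symmetric decreasing approximate identity at $\omega_0$. Hence $\|S^{1/2}\psi-\phi e\|\to0$.
\end{proof}

\subsection{A Szeg\H{o} Theorem for Singular Spectral Densities}

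For a matrix function $H$, let $H_F$ denote the compression of $H(\omega)$ to $F(\omega,t)$. The compression $S_F$ is positive definite. Traces over the zero space are zero.

\begin{theorem}[Szeg\H{o} theorem without a noise floor]\label{thm:main}
Let the source configuration satisfy \eqref{eq:span}, and define $F$ by \eqref{eq:F}. Then $\frac1{2\pi}\int_{-\pi}^\pi\tr\rho\,d\omega=d$. If $S\in\cS$, and $H_1,\dots,H_r$ are measurable Hermitian matrix functions with $-CS\preceq H_i\preceq CS$, then
\begin{equation}\label{eq:words}
\lim_{N\to\infty}\frac1N\tr\prod_{i=1}^rR_N(S)^{-1}R_N(H_i)
=\frac1{2\pi}\int_{-\pi}^\pi\int_0^\infty\tr\prod_{i=1}^rS_F^{-1}H_{i,F}\,dt\,d\omega .
\end{equation}
For arbitrary $S_1,S_2\in\cS$ and every bounded continuous function $f$ on $(0,\infty)$,
\begin{equation}\label{eq:szego}
\boxed{\lim_{N\to\infty}\frac1N\tr f\big(R_N(S_1)^{-1}R_N(S_2)\big)
=\frac1{2\pi}\int_{-\pi}^\pi\int_0^\infty\tr f\big(S_{1,F}^{-1}S_{2,F}\big)\,dt\,d\omega .}
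\end{equation}
\end{theorem}

\begin{proof}
Let $U_N=U_N(\omega_0,t)$ be the isometry $e\mapsto\phi e$ from $\C^d$ into $L^2$. Let $Q=Q(\omega_0,t)$ be the orthogonal projection of $\C^d$ onto $S(\omega_0)^{1/2}F(\omega_0,|t|)$. Put $d\nu=d\omega_0\,dt/(4\pi)$ on $\mathbb T\times\R$.

\textit{Step 1: Resolution of the identity.}
Parseval's formula in $n$, followed by integration in $\omega_0$, gives $\sum_n\int|\langle h,\phi\rangle|^2\,d\omega_0/2\pi=\|h\|^2$ for scalar $h\in L^2$. Each $n$ corresponds to an interval of $t$ of length $2/N$. Hence, for every finite-rank operator $Y$,
\begin{equation}\label{eq:resolution}
\frac1N\tr Y=\int\tr(U_N^\Hh YU_N)\,d\nu .
\end{equation}

\textit{Step 2: Identification of the projection.}
Let $M_N=U_N^\Hh P_NU_N$, so that $0\preceq M_N\preceq I$. Since $P_N$ has rank $dN$, we have $\int\tr M_N\,d\nu=d$. Lemma~\ref{lem:packet} gives $\tr(QM_N)\to\tr Q$ almost everywhere. Proposition~\ref{prop:slope}(iii), identity \eqref{eq:dimF} and Fatou's lemma now yield
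\[
d\le\int\tr Q\,d\nu\le\liminf_N\int\tr(QM_N)\,d\nu\le\limsup_N\int\tr(QM_N)\,d\nu\le d .
\]
This proves the mass identity. It also gives
\begin{equation}\label{eq:symbol}
\int\|P_NU_N-U_NQ\|_{\mathrm F}^2\,d\nu
=\int\big(\tr M_N-2\tr(QM_N)+\tr Q\big)\,d\nu\longrightarrow0 .
\end{equation}

\textit{Step 3: Products.}
Let $Y(\omega_0,t)$ be a bounded matrix function supported on $\{Q\ne0\}$, a set of finite $\nu$-measure. Say that a sequence of operators $Y_N$ has symbol $Y$ if
\[
\int\|Y_NU_N-U_NY\|_{\mathrm F}^2\,d\nu\to0 .
\]
By \eqref{eq:symbol}, $P_N$ has symbol $Q$. If $Y_N$ has symbol $Y$, then $P_NY_N$ has symbol $QY$, because
\[
P_NY_NU_N-U_NQY=P_N(Y_NU_N-U_NY)+(P_NU_N-U_NQ)Y .
\]
Let $X$ be multiplication by a bounded matrix function. At its Lebesgue points, $\|XU_N-U_NX(\omega_0)\|_{\mathrm F}\to0$. The same decomposition and dominated convergence show that $XY_N$ has symbol $X(\omega_0)Y$.

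Write $H_i=S^{1/2}X_iS^{1/2}$ with $X_i$ bounded. Then $Y_N=X_1P_N\cdots X_rP_N$ has symbol $X_1Q\cdots X_rQ$. Applying \eqref{eq:resolution} to $P_NY_N$, and using \eqref{eq:symbol} and the Cauchy--Schwarz inequality, we obtain
\[
\frac1N\tr(P_NX_1P_N\cdots X_rP_N)\longrightarrow\int\tr(QX_1Q\cdots X_rQ)\,d\nu .
\]
Multiplication by $S^{1/2}$ identifies $R_N(S)^{-1}R_N(H_i)$ with $P_NX_iP_N$ on $\ran P_N$. It also identifies $S_F^{-1}H_{i,F}$ with $QX_iQ$ on $\ran Q$. This proves \eqref{eq:words}.

\textit{Step 4: The eigenvalue distribution.}
Apply \eqref{eq:words} with $S=S_1+S_2$ and all $H_i=S_1$. The relevant eigenvalues are $1/(1+\lambda)\in(0,1)$, where $\lambda$ runs over the eigenvalues in \eqref{eq:szego}. All moments of their distribution converge, and the limiting measure has its full mass $d$ in $(0,1)$. The distributions therefore converge weakly on $(0,1)$, which gives \eqref{eq:szego}.
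\end{proof}

\subsection{Fisher Information Rate and Limiting AIRM Distance}

The case $r=2$ of \eqref{eq:words} is the replacement for Whittle's formula:
\begin{equation}\label{eq:fisher}
\boxed{g_S(H_1,H_2):=\lim_{N\to\infty}\frac{g_{N,S}(H_1,H_2)}N
=\frac1{2\pi}\int_{-\pi}^\pi\int_0^\infty\tr\big(S_F^{-1}H_{1,F}S_F^{-1}H_{2,F}\big)\,dt\,d\omega .}
\end{equation}
Since $F=\ran S$ for $t<1$, the part $0<t<1$ of the integral is Whittle's expression with pseudoinverses. For $H_1=H_2$, the remaining part is nonnegative and measures the information gained by extrapolation.

If $C^{-1}S_1\preceq S_2\preceq CS_1$, all the eigenvalues in \eqref{eq:szego} lie in $[C^{-1},C]$. We may then take $f=\log^2$ and obtain
\begin{equation}\label{eq:airm}
\boxed{\lim_{N\to\infty}\frac1Nd_{\mathrm{AIRM}}^2\big(R_N(S_1),R_N(S_2)\big)
=\frac1{2\pi}\int_{-\pi}^\pi\int_0^\infty d_{\mathrm{AIRM}}^2(S_{1,F},S_{2,F})\,dt\,d\omega .}
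\end{equation}

Elliptical observations need no further analysis. Suppose that the radial condition of \cite{YLY} holds, so that the shape coefficient tends to one. Their scale--shape decomposition, applied in dimension $dN$, then gives the shape information rate
\[
g_S(H_1,H_2)-\frac1d\,g_S(H_1,S)\,g_S(H_2,S).
\]

\section{Extension to Models with Different Ranges}

We now compare processes with different source configurations. Their generalized eigenvalues may be exponentially large or small, and they are described by the Green functions with nonzero levels. For one channel, such asymptotics go back to Slepian \cite{Slepian}, and weighted determinant asymptotics are known in great generality \cite{BB}.

\subsection{Decay of the Prediction Error}

For given levels, define
\[
\gamma=\frac1{2\pi}\int_{-\pi}^\pi D(\omega+j)\,d\omega-d .
\]
Let $e_1,\dots,e_d$ be the standard basis of $\C^d$. Let $\Lambda_N$ be the Gram matrix, for $|\cdot|_N$, of the classes of $e_iz^{-L-1}$ modulo $\cP_N$. This is the error covariance of one-step backward prediction. Its determinant is the ratio of the block Toeplitz determinants of orders $N+1$ and $N$, and it is the same for forward prediction.

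\begin{proposition}[Multichannel Rosenblatt theorem]\label{prop:predict}
We have $N^{-1}\log\det\Lambda_N\to-\gamma$. With zero levels, the same limit holds for the prediction error covariance of every $S\in\cS$.
\end{proposition}

\begin{proof}
Choose bases over $\cA$ adapted to the countably many flags of $G$ and $G^*$. Their values are independent outside a countable set of points. At all other $\zeta\notin\R$, Hadamard's inequality and Proposition~\ref{prop:green} give
\[
\limsup N^{-1}\log\det K_N\le D,\qquad\limsup N^{-1}\log\det\Gamma_N\le-D .
\]
For $|z|<1$, the function $c_\zeta e_i$ is congruent modulo $\cP_N$ to
\[
\frac{z^Le^{-j(L+1)\omega'}}{1-ze^{-j\omega'}}\,e_i .
\]
Hence $|z|^{-2L}\Gamma_N$ is a Gram matrix of holomorphic vectors in the unit disc, and it equals $\Lambda_N$ at $z=0$. Its log-determinant is subharmonic. The sub-mean inequality on $|z|=e^{-1}$ and Fatou's lemma, which applies by \eqref{eq:crude}, give $\limsup N^{-1}\log\det\Lambda_N\le-\gamma$.

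Let $K_N'\preceq K_N$ be defined like $K_N$, using the subspace $\cP_N+\C^dz^{-L-1}$ of $\cP_{N+2}$. The matrix $|z|^{2L+2}K_N'$ also has a subharmonic log-determinant in the disc, and it equals $\Lambda_N^{-1}$ at $z=0$. The same argument gives $\limsup N^{-1}\log\det\Lambda_N^{-1}\le\gamma$. The assertion for general $S$ follows from Lemma~\ref{lem:growth}(iii).
\end{proof}

\subsection{Cubic Growth of the Squared AIRM Distance}

Take two configurations satisfying \eqref{eq:span}, and let $\gamma_1,\gamma_2$ be their constants at level zero. Let $\gamma(s)$ be the constant of their union, with level $0$ for the sources of the first and level $s$ for those of the second. Put
\[
\Phi(s)=\frac{\gamma_1}2-\int_0^1\beta\,\gamma(s/\beta)\,d\beta .
\]

\begin{theorem}[Models with different ranges]\label{thm:cubic}
Let $S_1,S_2$ belong to the classes of the two configurations. Then $\Phi''$ is a compactly supported positive measure of mass $d$, and
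\[
\boxed{\lim_{N\to\infty}\frac1{N^3}\,d_{\mathrm{AIRM}}^2\big(R_N(S_1),R_N(S_2)\big)=\int_\R s^2\,\Phi''(ds).}
\]
The limit is zero if and only if $\ran S_1=\ran S_2$ almost everywhere.
\end{theorem}

\begin{proof}
\textit{Step 1: The limiting distribution.}
By Lemma~\ref{lem:growth}(iii), the matrix $R_N(S_1)+e^{-Ns}R_N(S_2)$ is comparable, within a factor $e^{o(N)}$, to the Gram matrix of $|\cdot|_N$ for the union. The log-determinant of the latter is the sum of the prediction error log-determinants of orders $n=0,\dots,N-1$, and each term is $O(N)$.

For $n=\lfloor\beta N\rfloor$, we have $e^{-Ns}=e^{-ns/\beta+O(1)}$. By Proposition~\ref{prop:predict}, the corresponding term divided by $N$ tends to $-\beta\gamma(s/\beta)$. Dominated convergence, together with the same computation for $R_N(S_1)$, gives
\[
\frac1{N^2}\log\det\big(I+e^{-Ns}R_N(S_1)^{-1}R_N(S_2)\big)\longrightarrow\Phi(s).
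\]
Write the eigenvalues of $R_N(S_1)^{-1}R_N(S_2)$ as $e^{N\ell_i}$, where $|\ell_i|\le C$. The last limit says that $N^{-1}\sum_i(\ell_i-s)_+\to\Phi(s)$ for every $s$. Hence $N^{-1}\sum_i\delta_{\ell_i}$ converges weakly to $\Phi''$. Taking second moments proves the formula.

\textit{Step 2: Positivity.}
The integrals of $s_+$ and $(-s)_+$ against $\Phi''$ are $(\gamma_1-\gamma(0))/2$ and, by symmetry, $(\gamma_2-\gamma(0))/2$. The ranges agree almost everywhere exactly when the two spaces $V_J$ agree on every cell of the union. In that case, the Green function of either configuration is admissible for the union. The three Green functions then coincide, and both integrals vanish.

Otherwise, after interchanging the configurations if necessary, some row $a$ of the second is active on a cell $J$ and lies outside the space $V_J$ of the first. Let $G_1\ge G_{12}$ be the Green functions of the first configuration and of the union. By Proposition~\ref{prop:slope}(i), $G_1(\omega,a)>0=G_{12}(\omega,a)$ on $J$. A common adapted basis shows that $\tr G_1-\tr G_{12}$ is nonnegative everywhere and positive on $J$. This function is continuous, and it is harmonic for $y>0$, so it is positive there. Thus $\gamma_1>\gamma(0)$.
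\end{proof}

\subsection{Discussion and Scope}

The geometry has two scales. Spectra with different ranges are at distance of order $N^{3/2}$, with a constant that does not depend on the source spectra. Comparable spectra in one class are at distance of order $N^{1/2}$, with the constant given by \eqref{eq:airm}.

The results concern finitely many bands and finite sums of delays, and they give no rate of convergence. Adding a fixed white noise restores the classical formulas, so the limits of long windows and of vanishing noise do not commute in general.

\section{Closed-Form Examples}

For a finite union of intervals $E\subset[-\pi,\pi]$, let $G_E$ be the continuous $2\pi$-periodic function that vanishes on $E$, is harmonic off $E+2\pi\mathbb Z$, and equals $|y|+O(1)$. Let $\rho_E$ be its normal derivative on $E$, extended by zero. Then $\rho_E\,d\omega/2\pi$ is the equilibrium measure of the corresponding arcs of the unit circle. For $E=[-\alpha,\alpha]$,
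\begin{equation}\label{eq:arc}
\cosh G_E(\zeta)=\frac{|\cos\zeta-1|+|\cos\zeta-\cos\alpha|}{1-\cos\alpha},\qquad
\rho_E(\omega)=\sqrt{\frac{1+\cos\omega}{\cos\omega-\cos\alpha}}\quad(|\omega|<\alpha).
\end{equation}

\subsection{Channels with Different Bands}

Let the rows be coordinate vectors, so that channel $i$ occupies a set $E_i$. The family $\max_{\xi_i\ne0}G_{E_i}(\zeta)$ is admissible, and the scalar maximum principle shows that it is the largest one. Therefore
\[
F(\omega,t)=\operatorname{span}\{e_i:\rho_{E_i}(\omega)>t\}.
\]
For $d=1$, this recovers the $L^2$ geometry of log-spectra with respect to the equilibrium measure.

Let $d=2$, and suppose that the coherence $\kappa=|S_{12}|/\sqrt{S_{11}S_{22}}$ is bounded away from one on $E_1\cap E_2$. The mutual information between the two channels over a window of length $N$ is
\[
\mathcal I_N=\log\det R_N(\operatorname{diag}S)-\log\det R_N(S).
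\]
Theorem~\ref{thm:main} with $f=-\log$ gives
\begin{equation}
\boxed{\lim_{N\to\infty}\frac{\mathcal I_N}N
=-\frac1{2\pi}\int_{E_1\cap E_2}\log(1-\kappa^2)\,\min\{\rho_{E_1},\rho_{E_2}\}\,d\omega .}
\end{equation}
If either channel occupies the full band, the minimum equals one, and this is Pinsker's formula \cite{Pinsker}. In general, Lebesgue measure is replaced by the overlap of the two equilibrium measures.

\subsection{AIRM and Spectral Fisher--Rao Distances}

Take $E_1=[-\alpha,\alpha]$ with $\alpha<\pi$, and $E_2=[-\pi,\pi]$. On $E_1$, let $S_1=I$ and $S_2=B$, where $B$ is a constant positive definite matrix that is not diagonal. Outside $E_1$, let both spectra equal $\operatorname{diag}(0,1)$. The limit \eqref{eq:airm} is
\[
\frac\alpha\pi\,\|\log B\|_{\mathrm F}^2+\Big(1-\frac\alpha\pi\Big)(\log B_{11})^2 .
\]
The geodesic distance of the Fisher metric \eqref{eq:fisher} is strictly larger than the square root of this number.

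To see this, note that both \eqref{eq:fisher} and \eqref{eq:airm} are induced by the map
\[
S\longmapsto\big(S|_{E_1},\ \log S_{11}|_{E_1},\ \log S_{22}|_{E_2\setminus E_1}\big).
\]
Its target is a product of $L^2$ spaces, with the AIRM in the first factor and the positive weight $\rho_{E_1}-1$ in the second. This product is nonpositively curved. Hence paths whose lengths approach the distance between the two images must pass arbitrarily close to their midpoint $(B^{1/2},\tfrac12\log B_{11},0)$. Since $(B^{1/2})_{11}<\sqrt{B_{11}}$, passing to an almost everywhere convergent subsequence shows that this midpoint is outside the closure of the image. The consistency theorem of \cite{YLY} therefore fails for these two channels.

\subsection{Sources Sharing an Array}

Let $d\ge2$ and $m\ge1$. Put $\omega_k=-\pi+(2k-1)\pi/m$ for $k\in\mathbb Z$, and take the bands $I_k=[\omega_k-\alpha,\omega_k+\alpha]$ with $0<\alpha\le\pi/m$. Extend the rows to all $k\in\mathbb Z$ by $a_{k+m}=a_k(\cdot-2\pi)$, and assume that any $d$ consecutive rows are independent over $\K$. This covers $m\ge d$ constant steering vectors in general position. It also covers one source received with $d$ delays that are distinct modulo one. With $\theta=m/d$, we claim that
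\begin{equation}\label{eq:array}
\boxed{\rho(\omega,a_k)=\sqrt{\frac{1+\cos(\theta(\omega-\omega_k))}{\cos(\theta(\omega-\omega_k))-\cos(\theta\alpha)}},\qquad|\omega-\omega_k|<\alpha .}
\end{equation}
Thus the Fisher metric is the $L^2$ metric of the log-spectra of the sources with weight $\rho/2\pi$. Each source receives total weight $d/m$.

To prove \eqref{eq:array}, put $h(\zeta)=\theta^{-1}G_{[-\theta\alpha,\theta\alpha]}(\theta\zeta)$. This function has period $2\pi d/m$ and is even in $\omega$. It is nondecreasing in $\omega\in[0,\pi d/m]$. Indeed, in \eqref{eq:arc} we have
\[
|\cos\zeta-1|=\cosh y-\cos\omega,\qquad
|\cos\zeta-\cos\alpha|^2=(\cos\omega-\cosh y\cos\alpha)^2+\sinh^2y\,\sin^2\alpha ,
\]
so the numerator is nonincreasing as a function of $\cos\omega$.

Define $u(\zeta)$ by taking the $d$ rows $a_k$ with $|\omega-\omega_k|<\pi d/m$ as an adapted basis, with values $h(\zeta-\omega_k)$. When $\omega$ crosses $\omega_k+\pi d/m$, the row $a_k$ is replaced by $a_{k+d}$. These two rows carry the same function, and near the crossing it is the largest of the $d$ values. The replacement therefore does not change the filtration.

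Locally, then, $u$ has a fixed adapted basis whose values are translates of $h$. It follows that $u$ is admissible. Near the interior of $I_k$, all these values except that of $a_k$ are harmonic, and between the bands all of them are harmonic. Hence $u^*$ is dual-admissible. Lemma~\ref{lem:compare} gives $G=u$, and \eqref{eq:array} follows from \eqref{eq:arc}.

\section{Conclusion}

Long observation windows determine a limiting information geometry for band-limited multichannel processes, even though their spectral densities are singular. The geometry is obtained by compressing the spectra to nested subspaces, which are given by the boundary slopes of a filtered Green function. This yields extensions of the formulas of Szeg\H{o}, Whittle and Pinsker to finite multipath mixtures of band-limited sources. The same construction governs the exponential decay of the prediction error and the cubic growth of the squared AIRM distance between models with different ranges.

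\end{document}
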